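# Negative degrees of freedom in adaptive bridge estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares with a fixed penalty, convex or not, has nonnegative degrees of freedom. We show that this fails for the adaptive bridge estimator, which can predict a fresh copy of the response better than the response to which it was fitted. We find the worst-case order of its degrees of freedom over all standardized designs. For a Gaussian design with $q$ nonzero coefficients, we find the exact value of $q^2\log(p/q)/n$ at which negative degrees of freedom appear. Far above this value we determine their asymptotic minimum, constant included. The results for Gaussian designs also cover the adaptive lasso.

**MSC:** 62J07; 62J05; 62F12

**Keywords:** adaptive bridge; adaptive lasso; degrees of freedom; prediction error; high-dimensionality

## 1 Introduction

Let $Y=X\beta_0+\varepsilon$, where $X=(X_1,\dots,X_p)$ is an $n\times p$ matrix of rank $p$ and $\varepsilon\sim N(0,\sigma^2I)$. Let $\tilde\beta$ be the least squares estimator. For $0<\zeta\le1$ and $\lambda>0$, the adaptive bridge estimator is

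$$\hat\beta\in\arg\min_\beta\Big\{\|Y-X\beta\|^2+\lambda\sum_{j=1}^p\frac{|\beta_j|^\zeta}{|\tilde\beta_j|}\Big\}.\tag{1.1}$$

Dropping the weights gives the bridge estimator of Frank and Friedman [1], and $\zeta=1$ gives the adaptive lasso of Zou [2]. Chen, Zhu and Zhu [3] studied the oracle property of (1.1) for diverging $p$. In their simulations they measured prediction error by $n^{-1}\|Y-X\hat\beta\|^2$.

One expects such an in-sample measure to be optimistic. If $Y'$ is an independent copy of $Y$, then (Efron [4])

$$E\|Y'-X\hat\beta\|^2-E\|Y-X\hat\beta\|^2=2\sigma^2\,\mathrm{df},\qquad \mathrm{df}=\sigma^{-2}E(\varepsilon^TX\hat\beta),$$

and df is called the degrees of freedom. For any fixed penalty, adding the optimality inequalities at $Y$ and $Y'$ gives $(Y-Y')^TX(\hat\beta-\hat\beta')\ge0$, so $\mathrm{df}\ge0$. The penalty in (1.1) is not fixed. We ask whether its in-sample error is still optimistic.

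For the lasso, df is the expected model size (Zou *et al.* [5]). Kaufman and Rosset [6] and Janson *et al.* [7] showed that df need not be monotone in the amount of regularization, and [7] showed that it can be arbitrarily large for nonconvex methods. Tibshirani [8] and Mikkelsen and Hansen [9] studied the contribution of jumps in the fit. Hansen and Sokol [10] observed numerically that risk estimates become too small when adaptive weights are used. The closest work is that of Bernardi *et al.* [11], who gave an unbiased estimator of df for the adaptive lasso that corrects the model size for the weights. We know of no earlier work showing that the df of (1.1) can be negative, or determining how small it can be.

In this paper we show that df can tend to $-\infty$, even for nearly orthogonal designs. Deleted covariates leave their signal in the residual, so another covariate may enter with the sign opposite to its least squares coefficient. Moving $Y$ in the direction of its fitted contribution then pushes that coefficient toward zero. The weight grows and the covariate is expelled, so the fit moves against the data. For Gaussian designs we determine exactly when this makes df negative, and by how much.

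Section 2 states the results, Section 3 gives explicit examples, Section 4 concludes, and Section 5 contains the proofs.

## 2 Main results

Throughout, $\hat\beta$ is a global minimizer in (1.1), with ties broken by any measurable rule depending on $(X,\tilde\beta)$. We compute df conditionally on $X$. Put $D=X^TX/n$ and, with $0^0=1$,

$$\theta=\frac1{2-\zeta},\quad \rho=\frac{2(1-\zeta)}{2-\zeta},\quad \kappa=2\theta\rho^{1-\zeta},\quad t=\Big(\frac{\lambda}{\kappa n}\Big)^{1/(3-\zeta)},\quad \tau=\frac{\sqrt n\,t}{\sigma}.$$

When $D=I$, covariate $j$ is selected if $|\tilde\beta_j|>t$ and deleted if $|\tilde\beta_j|<t$. Thus $\tau$ is the selection threshold measured in standard errors. A vector is $q$-sparse if it has at most $q$ nonzero entries. Let

$$\underline{\mathrm{df}}=\inf\{\mathrm{df}:\beta_0\text{ is }q\text{-sparse}\},\qquad M=\frac{2q^2\log(p/q)}{n}.$$

We use the following conditions, with $\zeta$ fixed.

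(A₁) $\varepsilon\sim N(0,\sigma^2I)$, $X$ has rank $p$, and $\|X_j\|^2=n$ for all $j$.

(A₂) The columns of $X$ are independent standard normal vectors rescaled to length $\sqrt n$, independent of $\varepsilon$.

(A₃) For some $c_0>0$, each of $q$, $p/q$, $n/p$, $\tau$ and $n/(q\tau^2)$ is at least $n^{c_0}$ for large $n$.

Condition (A₃) describes polynomial growth, as in [3]. The requirement on $\tau$ puts the threshold above the noise. The last requirement makes $qt^2/\sigma^2$, the relative cost of deleting $q$ coefficients at the threshold, tend to zero.

### 2.1 Range of the degrees of freedom

**Theorem 2.1** (Arbitrary designs)

(1) *If* $0<\zeta\le1$ *and* (A₁) *holds, then* $\|X(\hat\beta-\tilde\beta)\|\le\frac32\sigma\tau\sqrt p$ *and*
$$|\mathrm{df}-p|\le\tfrac32\,p\tau .$$

(2) *If* $0<\zeta<1$, *there are* $c,\tau_0>0$, *depending only on* $\zeta$, *with the following property. For* $n\ge p\ge201$ *and* $\tau\ge\tau_0$, *some pair* $(X,\beta_0)$ *satisfying* (A₁) *has* $\mathrm{df}\le-cp\tau$, *and another has* $\mathrm{df}\ge cp\tau$.

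**Remark 2.1** Part (1) needs no eigenvalue condition, while the designs in part (2) have condition number below 3. On such designs the bridge has $\mathrm{df}\ge0$, and the adaptive lasso has $|\mathrm{df}|\le Cp$ by Lemma 5.1. The order $-p\tau$ therefore needs both the adaptive weights and the concave penalty.

### 2.2 Threshold for negative degrees of freedom

Define
$$F_\zeta=\min_{a>0}\,(a+a^{-\theta})=(3-\zeta)(2-\zeta)^{-(2-\zeta)/(3-\zeta)}.$$

**Theorem 2.2** (Sharp threshold) *Let* $0<\zeta\le1$ *and assume* (A₁)–(A₃).

(1) *If* $\limsup M<F_\zeta^2$, *then* $\underline{\mathrm{df}}\to0$ *in probability.*

(2) *If* $\liminf M>F_\zeta^2$, *there is* $c>0$ *such that, with probability tending to one,* $\underline{\mathrm{df}}\le-c\tau M$ *when* $\zeta<1$, *and* $\underline{\mathrm{df}}\le-cM$ *when* $\zeta=1$.

**Remark 2.2** The threshold does not depend on $\lambda$ or $\sigma$. We have $F_{1/2}\approx1.96$ and $F_1=2$.

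### 2.3 Size of the minimum

For $\zeta<1$ define
$$K_\zeta=\max_{a>0}\frac{\rho a^{-\theta}}{(a+a^{-\theta})^2}=\rho\,(5-2\zeta)^{-1/(3-\zeta)}\Big(\frac{5-2\zeta}{6-2\zeta}\Big)^2 .$$

**Theorem 2.3** (Exact asymptotics) *Assume* (A₁)–(A₃) *and* $M\to\infty$. *Then*

$$\underline{\mathrm{df}}=-(1+o_P(1))\,\frac{2q^2\log(p/q)}{n}\times\begin{cases}K_\zeta\,\tau/\sqrt{2\pi},&0<\zeta<1,\\ 1,&\zeta=1.\end{cases}$$

**Remark 2.3** In the parametrization of [3], take $\zeta=1/2$, fixed $\sigma$, $\lambda=n^{-\delta}$, $q\asymp n^{c_1}$ and $p\asymp n^{c_2}$. Suppose $0<\delta<1/4$, $0<c_1<c_2<1$ and $c_1<4(1+\delta)/5$. Then $\underline{\mathrm{df}}\to0$ for $c_1<1/2$. For $c_1\ge1/2$ it has the order $-n^{2c_1-1+(1-4\delta)/10}\log n$.

The unfavorable $\beta_0$ depends on $X$ and has coefficients below the threshold. There is thus no conflict with oracle results for strong signals, which are known not to hold uniformly (Leeb and Pötscher [12]).

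## 3 Examples

In these examples $D$ is fixed and $\tau\to\infty$. The limits are verified in Section 5. A *star design* with parameters $(k,\alpha)$ has $p=k+1$, $D_{1j}=D_{j1}=\alpha$ for $j\ge2$, and all other off-diagonal entries zero. Its extreme eigenvalues are $1\pm\alpha\sqrt k$.

**Example 3.1** Let $\zeta<1$, $D=I$ and $\beta_0=t(1,\dots,1)^T$. Then $\mathrm{df}/(p\tau)\to\rho/\sqrt{2\pi}$. This is the positive jump effect familiar from hard thresholding [8].

**Example 3.2** Let $\zeta<1$. Take the star design with $k\ge200$ and $\alpha=(1+2^{1+\theta})/k$, and let $\beta_0=\frac t2(-1,1,\dots,1)^T$. With probability tending to one, at most one covariate is selected. With $\ell=\theta2^{1+\theta}>1$,

$$\frac{\mathrm{df}}\tau\to-\frac{\rho\,2^\theta(\ell-1)}{\sqrt{2\pi\{1-2\ell+\ell^2/(1-k\alpha^2)\}}}<0 .$$

For $\zeta=1/2$ and $k=200$ the limit is about $-0.36$.

**Example 3.3** Let $\zeta=1$. Take the star design with $k=4$ and $\alpha=0.48$, and let $\beta_0=t(-\frac23,\frac65,\frac65,\frac65,\frac65)^T$. With probability tending to one the adaptive lasso selects exactly one covariate, and $\mathrm{df}\to-5/4$.

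## 4 Conclusion

The in-sample error of the adaptive bridge can exceed its prediction error in expectation. Over standardized designs, its degrees of freedom reach the order $p\tau$ with either sign. For Gaussian designs, negative values appear when $q\sqrt{2\log(p/q)/n}$ crosses $F_\zeta$, and Theorem 2.3 gives their extreme size. These results concern global minimizers. We have not treated the local solutions that an iterative algorithm may return when $\zeta<1$.

## 5 Proofs

Put $z=\tilde\beta/t$, $b=\hat\beta/t$, $\mu=\beta_0/t$ and $R=D-I$. Almost surely no $z_j$ vanishes, and $b=b(z)$ minimizes

$$H(b;z)=(b-z)^TD(b-z)+\kappa\sum_j|b_j|^\zeta/|z_j| .$$

Let $\nu=\tau(z-\mu)\sim N(0,D^{-1})$ and $\xi=D\nu\sim N(0,D)$. Then $E\xi\nu^T=I$ and

$$\mathrm{df}=\tau\sum_jE(\xi_jb_j).\tag{5.1}$$

Define $f=R(z-b)$ and $x=z+f$. Since $R_{jj}=0$, the number $b_j$ minimizes $\beta\mapsto(\beta-x_j)^2+\kappa|\beta|^\zeta/|z_j|$.

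To solve this scalar problem, note that $\inf_{\beta>0}(\beta+\kappa\beta^{\zeta-1})=2$, attained at $\rho$ when $\zeta<1$. For $y\ge1$ let $\psi(y)\ge\rho$ solve $\psi+\frac12\kappa\zeta\psi^{\zeta-1}=y$. Then $\psi(1)=\rho$, $1\le\psi'\le2$ and $\psi(y)<y$. Rescaling by $|z_j|^{-\theta}$ gives

$$b_j=\begin{cases}0,&|x_j|<|z_j|^{-\theta},\\ \operatorname{sgn}(x_j)\,|z_j|^{-\theta}\,\psi(|x_j||z_j|^{\theta}),&|x_j|>|z_j|^{-\theta},\end{cases}\tag{5.2}$$

with either value possible at equality. Thus $b_j$ lies between $0$ and $x_j$, $|x_j-b_j|\le|z_j|^{-\theta}$, and $|b_j|\ge\rho|x_j|$ if $b_j\ne0$. Treating $|z_j|\le1$ and $|z_j|>1$ separately, we get

$$|z_j-b_j|\le1+|f_j|.\tag{5.3}$$

*Proof of Theorem 2.1* (1) We use random rounding, an idea due to Maurey (see [13]). For $\zeta=1$, a deterministic bound of this kind appears in Amann and Schneider [14].

Set $b_j^*=z_j$ if $|z_j|\ge1$. For the other $j$, independently, set $b^*_j=\operatorname{sgn}(z_j)$ with probability $|z_j|$ and $b_j^*=0$ otherwise. Each $b_j^*$ has mean $z_j$, variance at most $1/4$, and expected penalty at most $\kappa\le2$. Since $D_{jj}=1$,

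$$(b-z)^TD(b-z)\le H(b;z)\le E^*H(b^*;z)\le\tfrac94p.\tag{5.4}$$

This is the first claim. The second follows from $\mathrm{df}-p=\tau E\{\nu^TD(b-z)\}$, $E(\nu^TD\nu)=p$ and the Cauchy–Schwarz inequality.

(2) We first verify Examples 3.1 and 3.2. Bound (5.4) justifies dominated convergence in (5.1). In Example 3.1, (5.2) gives $b_j\to\rho1\{\xi_j>0\}$ almost surely, which proves the stated limit.

In Example 3.2, $k\alpha\le5$ and $k\alpha^2\le1/8$. Applying (5.3) twice,
$$|z_1-b_1|\le1+k\alpha(1+\alpha|z_1-b_1|).$$
Hence $|z_1-b_1|<7$, and $|f_j|<1/4$ for $j\ge2$. As $z_j\to1/2$, (5.2) gives $b_j=0$ for all $j\ge2$ eventually. Then $x_1=(Dz)_1=2^\theta+\xi_1/\tau$, so
$$\tau(x_1-|z_1|^{-\theta})\to W:=\xi_1-\ell\nu_1,\qquad b_1\to\rho2^\theta1\{W>0\}.$$
We have $\operatorname{cov}(\xi_1,W)=1-\ell$ and $\operatorname{var}W=1-2\ell+\ell^2/(1-k\alpha^2)$. The stated limit follows from $E(\xi_11\{W>0\})=\operatorname{cov}(\xi_1,W)/\sqrt{2\pi\operatorname{var}W}$.

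Now take $\lfloor p/201\rfloor$ mutually orthogonal copies of Example 3.2 with $k=200$. Complete the design with orthogonal columns having zero coefficients, each of which contributes $o(\tau)$. Both $H$ and (5.1) add over blocks, so $\mathrm{df}\le-cp\tau$ for large $\tau$. Example 3.1 gives the positive bound. □

The next formula is the df formula of [11] for our weights. We include a proof that covers their singularity at zero.

**Lemma 5.1** *Let* $\zeta=1$ *and* $A=\{j:b_j\ne0\}$. *Under* (A₁),

$$\mathrm{df}=E\sum_{j\in A}\Big\{1+\operatorname{sgn}(b_jz_j)\frac{(D_{AA}^{-1})_{jj}}{z_j^2}\Big\}.\tag{5.5}$$

*The absolute values of the terms sum to at most* $Cp$, *where* $C$ *depends only on a bound for the condition number of* $D$.

*Proof* By (5.4), $\|f\|^2\le Cp$. By (5.2), $|z_j|^{-1}\le1+|f_j|$ on $A$. These facts give the last assertion. They also show that truncating the weights $|z_j|^{-1}$ at a sufficiently large constant preserves the Karush–Kuhn–Tucker conditions. A strongly convex lasso solution is Lipschitz in the data and the weights, so $b(z)$ is Lipschitz.

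On each set where the signs of $b$ and $z$ are constant, $b_A=D_{AA}^{-1}\{(Dz)_A-\operatorname{sgn}(b_A)/|z_A|\}$, with entrywise division. The divergence of $b$ therefore equals the sum in (5.5) almost everywhere. Gaussian integration by parts [15] in (5.1) completes the proof. □

In Example 3.3, at $z=\mu$, the vector with $b_1=2.304-\frac23-\frac32>0$ and all other entries zero has $x_j=0.81408<5/6$ for $j\ge2$. It satisfies the optimality conditions strictly. Near $\mu$ the sum in (5.5) is therefore $1-z_1^{-2}$, which gives the limit $-5/4$.

For $\zeta<1$ the fit has jumps, and we use the following comparison instead. Write $e_j$ for the $j$th coordinate vector.

**Lemma 5.2** *Let* $\zeta<1$ *and* $0<\gamma<F_\zeta-1$. *There is* $\eta>0$, *depending only on* $\zeta$ *and* $\gamma$, *with the following property. Let* $z'=z+he_j$ *with* $0<h\le\eta$, *and let* $b',f',x'$ *correspond to* $z'$. *If* $f_j$ *and* $f_j'$ *are both within* $\eta$ *of a number* $F$, *then*
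$$b_j-b_j'\le(K_\zeta+\gamma)F^2\,1\{|F|\ge F_\zeta-\gamma\}.$$

*Proof* Assume $b_j>b_j'$. Replacing $(z,b,z',b',F)$ by $(-z',-b',-z,-b,-F)$ if necessary, we may assume $b_j>0$. Note that $|x_j-x_j'|\le3\eta$.

If $b_j\le3\eta$, then $|z_j|^{-\theta}\le x_j\le3\eta/\rho$. As $\eta\to0$, this forces $|F|\to\infty$ and $b_j-b_j'\to0$, uniformly, and the claim follows. So let $b_j>3\eta$. Then $x'_j>0$ and $b_j'\ge0$.

Suppose first that $z_j>0$. Adding $H(b;z)\le H(b';z)$ and $H(b';z')\le H(b;z')$ gives
$$2\{D(b-b')\}_j+\kappa\,\frac{b_j^\zeta-(b_j')^\zeta}{z_jz_j'}\le0 .$$
Since $\{D(b-b')\}_j=b_j-b_j'+f_j'-f_j$, we obtain $b_j-b_j'<2\eta$, and hence $b_j'>h$. Next add $H(b;z)\le H(b'-he_j;z)$ and $H(b';z')\le H(b+he_j;z')$. The quadratic terms cancel, leaving
$$\frac{b_j^\zeta-(b_j'-h)^\zeta}{z_j}\le\frac{(b_j+h)^\zeta-(b_j')^\zeta}{z_j+h}.$$
Both numerators are positive, and by concavity the left one is at least the right one. This is a contradiction.

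Hence $z_j=-a<0$, and $f_j=a+x_j\ge a+a^{-\theta}\ge F_\zeta$. In particular $F\ge F_\zeta-\gamma>1$ if $\eta\le\gamma$. If $F\ge1+1/K_\zeta$, then $b_j-b_j'\le x_j\le F+1\le K_\zeta F^2$.

Otherwise $(a,x_j)$ lies in a fixed compact subset of $(0,\infty)^2$, and the following estimates are uniform as $\eta\to0$. If $b_j'>0$, then $b_j-b_j'=o(1)$ by (5.2). If $b'_j=0$, then $x_j'\le|z_j'|^{-\theta}$, so $x_j=a^{-\theta}+o(1)$. Thus $b_j=\rho a^{-\theta}+o(1)$ and $F=a+a^{-\theta}+o(1)$, which gives $b_j\le K_\zeta F^2+o(1)$. □

From now on assume (A₁)–(A₃), and put
$$r=\sqrt{q\log n/n},\qquad s=q/\log n,\qquad \omega=n^{-c_0/5}.$$
Then $M\asymp qr^2=o(s)$, and each of $r\tau$, $\sqrt{p/n}\,\log n$ and $\tau^{-1}\log n$ is $o(\omega^2)$. Subvectors are padded with zeros when needed, and $1_B$ is the indicator vector of a set $B$.

**Lemma 5.3** *Let* $1\le m\le s$ *be deterministic and* $B=\{1,\dots,m\}$. *With probability tending to one:*

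(a) $\|R\|\le C\sqrt{p/n}$, *and* $\|R_{TT}\|\le Cr$ *whenever* $|T|\le3q$.

(b) $\|(Ru)_T\|\le(1+o(1))\sqrt M\,\|u\|_\infty$ *for all* $q$*-sparse* $u$ *and all* $|T|\le s$.

(c) *There are* $L=(1+o(1))\sqrt M$ *and a* $(q-m)$*-sparse* $u\in\{0,\pm1\}^p$, *vanishing on* $B$, *with* $\|(Ru)_B-Lm^{-1/2}1_B\|\le Cr(\sqrt m+\sqrt M)$.

*Proof* (a) The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ [16]. With a union bound over $T$, this gives both bounds for the Gram matrix before the columns are rescaled. Removing the diagonal at most doubles the norm, and rescaling costs a factor $1+o(1)$.

(b) Let $\|u\|_\infty\le1$. The entries of $u$ in $T$ contribute at most $Cr\sqrt s=o(\sqrt M)$. By convexity it then suffices to consider $u\in\{0,\pm1\}^p$ vanishing on $T$. Fix a unit vector $v$ supported on $T$, and condition on the columns in $T$. Then $v^TRu$ is sub-Gaussian with variance proxy $q\,v^TDv/n$, which is $(1+o(1))q/n$ when $\|R_{TT}\|\le Cr$.

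Let $v$ range over a $\gamma$-net. The logarithm of the number of triples $(u,T,v)$ is at most $q\log(2ep/q)+Cs\log(p/\gamma)=(1+o(1))q\log(p/q)$. A union bound gives $v^TRu\le(1+\gamma)\sqrt M$ for all of them. Passing from the net to the sphere costs a factor $(1-\gamma)^{-1}$, and $\gamma$ is arbitrary.

(c) Put $U_j=X_j/\sqrt n$, and let $V$ be the unit vector along $\sum_{j\in B}U_j$. Set $u_k=\operatorname{sgn}(U_k^TV)$ for the $q-m$ indices $k\notin B$ with the largest $|U_k^TV|$, and $u_k=0$ elsewhere. Write $\sum_ku_kU_k=LV+W$ with $W\perp V$.

For fixed $0<\gamma<1$, the number of $k\notin B$ with $|U_k^TV|\ge(1-\gamma)\sqrt{2\log(p/q)/n}$ is binomial, with mean of larger order than $q$. Hence $L\ge(1-o(1))\sqrt M$, and (a) and (b) give the matching upper bound.

By (a), $(U_j^TV)_{j\in B}$ is within $Cr$ of $m^{-1/2}1_B$. Given the columns in $B$ and all $U_k^TV$, the vector $W$ is a sum of at most $q$ independent, rotationally symmetric vectors in $V^\perp$, each of length at most one. So $E\sum_{j\in B}(U_j^TW)^2\le mq/(n-1)=o(mr^2)$. Markov's inequality finishes the proof. □

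We now fix designs with these properties. All further probabilities refer to $\varepsilon$, and all bounds are uniform over $q$-sparse $\mu$.

For fixed $\eta>0$ let $S_\eta(v)=\sum_jv_j^21\{|v_j|\ge\eta\}$. Term by term, $S_{2\eta}(v+v')\le4S_\eta(v)+4S_\eta(v')$. If $\|d\|^2=O(q)$, then by (a) only $o(s)$ entries of $Rd$ have absolute value at least $\eta$. Applying (b) and (a) to these entries gives

$$S_\eta(Ru)\le(1+o(1))M,\qquad S_\eta(Rd)\le Cr^2\|d\|^2,\tag{5.6}$$

for $q$-sparse $u$ with $\|u\|_\infty\le1$ and $2q$-sparse $d$ with $\|d\|^2=O(q)$.

Let $J_1$ be the support of $\mu$, let $J_2$ be its complement, and put $w=\omega/\tau$. Let $\mathcal G$ be the set of $z$ for which

$$\|\xi\|_\infty,\|\nu\|_\infty\le\log n,\qquad\|R\nu\|_\infty,\|R\nu_{J_2}\|_\infty\le\omega^2,\qquad\#\{k\in J_1:\big||z_k|-1\big|\le w\}\le6\omega q .$$

Then $P(\mathcal G^c)$ decays faster than every power of $n$. For the four norms this follows from Gaussian tail bounds. For the count, write $\nu$ as the sum of independent $N(0,I/2)$ and $N(0,D^{-1}-I/2)$ vectors, and condition on the second. The counted events become independent with probabilities at most $3\omega$, and Chernoff's bound applies.

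Since $\|z-b\|\le3\sqrt p$ by (5.4) and $\tau\le\sqrt n$, events of such small probability contribute $o(1)$ to all the expressions for df used below.

Let $b^0_k$ be the value of (5.2) with $x_k=z_k$, taken as zero at a tie. Put $u^0=(z-b^0)_{J_1}$ and $f^0=Ru^0$. By (5.3), $\|u^0\|_\infty\le1$. Moreover $f_j^0$ depends only on $(z_k)_{k\ne j}$, so it is independent of $\xi_j$.

**Lemma 5.4** *For fixed* $\eta>0$ *and large* $n$, *the following hold on* $\mathcal G$: *the vector* $b_{J_2}$ *is* $q$*-sparse,* $\|z_{J_1}-b\|\le3|J_1|^{1/2}$, *and* $S_\eta(f-f^0)\le C\omega M$.

*Proof* Put $v=z_{J_1}-b$. Then $f=Rv+\Delta$, where $\Delta=R\nu_{J_2}/\tau$ and $\|\Delta\|_\infty\le\omega w$. If $k\in J_2$ and $b_k\ne0$, then $z_k=o(1)$, and (5.2) gives $|(Rv)_k|\ge1$ and $|b_k|\le2|(Rv)_k|$. Together with (5.3), this yields
$$|v_k|\le2\cdot1\{k\in J_1\}+2|(Rv)_k|\quad\text{for all }k.$$
Hence $\|v\|\le3|J_1|^{1/2}$. It follows that $b_{J_2}$ has at most $\|Rv\|^2\le q$ nonzero entries, and $\|b_{J_2}\|^2\le4\|Rv\|^2\le\omega q$. Lemma 5.3(a) now gives
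$$\|f_{J_1}\|\le Cr\sqrt q+\omega w\sqrt q\le C\omega w\sqrt q.$$

Let $d=u^0-v$. It equals $b$ on $J_2$ and $b-b^0$ on $J_1$. For $k\in J_1$ we always have $|d_k|\le2+|f_k|$. If $|f_k|\le w<\big||z_k|-1\big|$, then $b_k$ and $b_k^0$ lie on the same branch of (5.2), so $|d_k|\le2|f_k|$. Therefore
$$d_k^2\le9f_k^2/w^2+9\cdot1\{\big||z_k|-1\big|\le w\},\qquad k\in J_1,$$
and $\|d\|^2\le C\omega q$. Since $f-f^0=\Delta-Rd$, the last claim follows from (5.6). □

*Proof of Theorems 2.2 and 2.3* (1) *Lower bound for* $\zeta<1$. The reflection $z^{(j)}=z-2\xi_je_j/\tau$ preserves the law of $z$, reverses the sign of $\xi_j$, and leaves $f_j^0$ unchanged. Writing $\xi_j^+=\max(\xi_j,0)$, we get from (5.1)

$$-\mathrm{df}=\tau\sum_jE\big[\xi_j^+\{b_j(z^{(j)})-b_j(z)\}\big].\tag{5.7}$$

At a total cost of $o(1)$, restrict the $j$th term to the event $\mathcal G_j=\{z,z^{(j)}\in\mathcal G\}$. Take $\gamma$ and $\eta$ as in Lemma 5.2. Let $G_j$ be the larger of the values of $|f_j-f_j^0|$ at $z$ and at $z^{(j)}$.

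Where $G_j\le\eta$, apply Lemma 5.2 with $F=f_j^0$. By independence and (5.6), these terms contribute at most

$$\tau\,\frac{K_\zeta+\gamma}{\sqrt{2\pi}}\,E\,S_{F_\zeta-\gamma}(f^0)\le(1+o(1))\,\tau M\,\frac{K_\zeta+\gamma}{\sqrt{2\pi}} .\tag{5.8}$$

Where $G_j>\eta$, (5.3) bounds the difference in (5.7) by $5+2|f_j^0|1\{|f_j^0|\ge1\}+2G_j$. Lemma 5.4 gives
$$\sum_jE\big(G_j^21\{G_j>\eta\}1_{\mathcal G_j}\big)\le C\omega M.$$
By the Cauchy–Schwarz inequality and (5.6), these terms contribute $O(\tau M\sqrt\omega\log n)=o(\tau M)$. As $\gamma$ is arbitrary, the lower bound in Theorem 2.3 follows.

Suppose $\limsup M<F_\zeta^2$. For small $\gamma$ and large $n$, Lemma 5.3(b) gives $\|f^0\|_\infty<F_\zeta-\gamma$, so the left side of (5.8) is zero. Also $C\omega M<\eta^2$, so $G_j\le\eta$ throughout $\mathcal G_j$. Hence $\underline{\mathrm{df}}\ge-o(1)$.

(2) *Lower bound for* $\zeta=1$. A term of (5.5) can be negative only if $b_jz_j<0$. In that case $|f_j|\ge|z_j|+|z_j|^{-1}\ge2$, and the term is at least $-(1+o(1))f_j^2$.

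Let $T=\{j:|f_j|\ge2\}$. On $\mathcal G$ we have $|T|\le s$, because $f=Rv+\Delta$ with $\|v\|\le3\sqrt q$. Lemmas 5.3(b) and 5.4 give, for each fixed $\eta$,
$$\|f_T\|\le(1+o(1))\sqrt M+\eta|T|^{1/2}\le(1+o(1))\sqrt M+\tfrac\eta2\|f_T\| .$$
Thus $\|f_T\|^2\le(1+o(1))M$ and $\underline{\mathrm{df}}\ge-(1+o(1))M-o(1)$. If $\limsup M<4$, then $T$ is empty on $\mathcal G$, so $\underline{\mathrm{df}}\ge-o(1)$.

For any $\zeta$, taking $\mu=0$ in Lemma 5.4 gives $b=0$ on $\mathcal G$, so $\underline{\mathrm{df}}\le o(1)$. This proves Theorem 2.2(1).

(3) *An unfavorable coefficient vector.* Fix $a,\chi\in(0,1)$ and $0<F<\chi\liminf\sqrt M$. Let $m=\lfloor\chi^2M/F^2\rfloor$, so that $m\ge1$ and $m\asymp M$. With $B,u,L$ from Lemma 5.3(c), put
$$\mu=\frac{F\sqrt m}{L}\,u-a1_B,\qquad\bar f=\frac{F\sqrt m}L\,Ru .$$
Then $\mu$ is $q$-sparse, $\|\mu\|_\infty\le1-3\eta$ for some fixed $\eta>0$, and $\|\bar f_B-F1_B\|\le Cr\sqrt m$. Apply Lemma 5.3(b) to the set $B\cup\{k:|\bar f_k|\ge\eta\}$. It bounds the squared norm of $\bar f$ there by $(1+o(1))F^2m$, and $B$ alone accounts for $(1-o(1))F^2m$. Therefore

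$$S_\eta(\bar f_{B^c})=o(m).\tag{5.9}$$

On $\mathcal G$ we have $\|z\|_\infty\le1-2\eta$. By (5.2),

$$b_k\ne0\quad\Longrightarrow\quad|f_k|\ge2\eta\ \text{ and }\ \max\{1,|b_k|,|z_k|^{-\theta}\}\le C|f_k| .\tag{5.10}$$

Put $g=f-\bar f=R\nu/\tau-R(b+a1_B)$. By Lemma 5.4, $b+a1_B$ is $2q$-sparse with squared norm $O(q)$. So (5.6) and (5.10) give
$$\|b\|^2\le CS_{2\eta}(f)\le CM+Cr^2(\|b\|^2+m),$$
and hence $\|b\|^2\le Cm$. Using (5.6) and Lemma 5.3(a) again, we obtain on $\mathcal G$

$$S_\eta(g)\le Cr^2m,\qquad\frac1m\sum_{j\in B}\tau^2(f_j-F)^2\le C\omega^4 .\tag{5.11}$$

By (5.9) and (5.11),

$$\sum_{k\notin B}E\big[(1+|\xi_k|)f_k^21\{|f_k|\ge2\eta\}1_{\mathcal G}\big]\le CS_\eta(\bar f_{B^c})+Cr^2m\log n=o(m).$$

In view of (5.10), the coordinates outside $B$ contribute $o(\tau m)$ to (5.1). When $\zeta=1$ they contribute $o(m)$ to (5.5).

(4) *The coordinates in* $B$. Choose $j$ uniformly from $B$, independently of $\varepsilon$. By (5.11), $\tau(f_j-F)1_{\mathcal G}\to0$ in $L^2$. Also $z_j=-a+\nu_j/\tau$, and $\nu_j-\xi_j\to0$ in $L^2$ because $\|R\|\to0$.

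Let $\zeta<1$. Take $F=a+a^{-\theta}$ with $a<a_0:=\theta^{1/(1+\theta)}$, so that $\theta a^{-1-\theta}>1$. Then
$$\tau(x_j-|z_j|^{-\theta})=-(\theta a^{-1-\theta}-1)\,\xi_j+o_P(1).$$
By (5.2), $b_j-\rho a^{-\theta}1\{\xi_j<0\}\to0$ in probability. On $\mathcal G$ the convergence also holds in $L^2$, since $|b_j|\le1+F+|f_j-F|$. Hence

$$\mathrm{df}=-(1+o(1))\,\tau m\,\rho a^{-\theta}/\sqrt{2\pi}.$$

The minimum defining $F_\zeta$ is attained at $a_0$. Taking $a$ close to $a_0$ and $\chi$ close to $1$ therefore proves Theorem 2.2(2). If $M\to\infty$, take $a=\{\theta/(2+\theta)\}^{1/(1+\theta)}<a_0$, which attains the maximum defining $K_\zeta$, and let $\chi\uparrow1$. This matches the bound in step (1).

Let $\zeta=1$, and take $F>a+a^{-1}$. With probability tending to one, $b_j>0>z_j$. The $j$th term in (5.5) is bounded on $\mathcal G$ and tends in probability to $1-a^{-2}$. Hence

$$\mathrm{df}=-(1+o(1))\,m\,(a^{-2}-1).$$

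Taking $a$ and $\chi$ close to $1$ and $F$ close to $2$ proves Theorem 2.2(2). If $M\to\infty$, let $\chi\uparrow1$, $F\downarrow a+a^{-1}$, and then $a\downarrow0$. Since $(a^{-2}-1)/(a+a^{-1})^2\to1$, this matches the bound in step (2) and completes the proof. □
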